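\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Quantum Clique Gossiping with Short Periodic Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of quantum clique gossiping averages the state of $n$ qubits over the powers of one $k$-cycle. With a fresh uniformly random cycle at every step, the one-qubit reduced states converge in mean square at the classical rate $(n-k)/(n-1)$. We show that a short list of such cycles, drawn once and then repeated, gives essentially this rate for the entire network state. Let $\nu=\max\{n-k,1\}/(n-1)$. For fixed $\varepsilon>0$, large $n$ and every $2\le k\le n$, a list of $O_\varepsilon(\log n/\log(1/\nu)+\log\log n)$ uniform cycles with high probability contracts the squared Hilbert--Schmidt error of all initial states at rate $\nu^{1-\varepsilon}$ per step. For $k\le n/2$ this length is within a constant factor of the number of random cliques needed to touch every qubit. For $k=n$, we obtain $O_\varepsilon(\log\log n)$ fixed cycles that symmetrize every state, including its entanglement with an outside system, in $(1+\varepsilon)2n/\log_2n$ steps. No schedule improves the leading constant. The results follow from an operator norm bound that holds simultaneously in all irreducible representations of the symmetric group of dimension greater than one.
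\end{abstract}

\section{Introduction}

Gossip algorithms compute an average by repeated local averaging \cite{Boyd}. Their quantum counterparts mix a state with locally permuted copies of itself, and drive a network of qubits to a permutation-invariant state \cite{MST,SDPJ}. Classical gossip becomes faster when whole cliques act in one step \cite{Clique}. Li, Li, Wu and Qi \cite{LLWQ} brought this idea to quantum networks by letting a local environment average a clique over the powers of a cyclic permutation. They determined the acceleration of the one-qubit reduced states, for both periodic and random schedules. They left open how cliques affect the state of the whole network.

For a periodic schedule, this question has a difficulty that a random schedule does not have. The mean-square error of a random schedule is computed for an initial state chosen before the cycles are drawn. When a list of cycles is reused, the state entering the second period depends on the list. We therefore need the list to contract all directions at once, in a space of dimension about $4^n$. Summing mean-square errors over a basis gives nothing until the list has length of order $n/\log k$. Since every cycle needs its own environment, that would make large cliques almost as numerous as the qubits.

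We prove that, for large networks with uniformly sampled cliques, far shorter lists suffice. Once the length of the list exceeds a constant multiple of the classical averaging time plus $\log\log n$, the whole network state converges at the classical mean-square rate, up to an arbitrarily small loss in the exponent. (For $k=n$, where the classical rate is zero, the rate is $1/(n-1)$.) Thus $O(\log n)$ cycles suffice when each clique holds half of the qubits. When each clique holds all of them, $O(\log\log n)$ cycles suffice, and they are nearly as fast as the best schedule with arbitrarily many cycles.

The closest earlier results concern expansion in the symmetric group. The Alon--Roichman theorem \cite{AR} uses a number of random elements logarithmic in the order of the group. Kassabov \cite{Kassabov} and Caprace and Kassabov \cite{CK} construct special expanding sets of bounded size. For a fixed number of random permutations, nearly optimal gaps were proved on tuples of bounded length \cite{BC,CGTV}, and by Cassidy \cite{Cassidy} on tuples whose length is a small power of $n$. A qubit network involves representations of exponential dimension, which lie beyond that range. Liu, Tessaro and Vaikuntanathan \cite{LTV} showed that random shifts interleaved with fixed permutations become almost $m$-wise independent in $m+o(m)$ rounds, with a separately sampled permutation for each round. For shifts in $\mathbb Z_n$, our results give $(1+\varepsilon)m+O(\log\log n)$ rounds for all $m\le n-2$, using $O(\log\log n)$ permutations in total.

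The proof is an induction on the size of the representation. Its main step shows that convergence in small representations forces the slow directions of much larger ones to be spread out, so that a fresh permutation moves them almost orthogonally to themselves. The operator splitting used there is modeled on the creation and annihilation decomposition for free groups \cite{HP}, and is related to Zhandry's compressed oracle \cite{Zhandry}. We also use the familiar ideas of counting exceptional eigenvalues \cite{SX}, averaging over random translates \cite{Gowers}, and separating slow and fast parts of a product \cite{RVW}. Beyond standard representation theory, the only external input is a character bound of M\"uller and Schlage-Puchta \cite{MSP}.

\section{Main Results}

\subsection{Open Quantum Networks}

We use the model of \cite{LLWQ}. There are $n\ge5$ qubits, and $U_y$ is the unitary that permutes them according to $y\in S_n$. A \emph{schedule} is a sequence of cycles $\pi_1,\pi_2,\dots$ in $S_n$. The support of $\pi_t$ is the clique that is active at time $t$. If $\pi_t$ has length $k$, the density operator is updated by
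\begin{equation}\label{sys}
\rho(t)=\frac1k\sum_{a=0}^{k-1}U_{\pi_t^a}\,\rho(t-1)\,U_{\pi_t^a}^\dagger .
\end{equation}
The target is the symmetrized state $\bar\rho=\frac1{n!}\sum_yU_y\rho(0)U_y^\dagger$.

We identify measures on $S_n$ with elements of the group algebra, and put
\[
P_\pi=\frac1k\sum_{a=0}^{k-1}\pi^a,\qquad T_t=P_{\pi_t}\cdots P_{\pi_1}.
\]
For a partition $\lambda$ of $n$, let $V_\lambda$ be the corresponding irreducible representation, with dimension $d_\lambda$ and character $\chi_\lambda$. Write $\|A\|_\lambda$ for the operator norm of $A$ on $V_\lambda$, and
\[
\|A\|_*=\max\{\|A\|_\lambda:\ d_\lambda>1\}.
\]
The operators on the network form the representation $(\mathbb C^4)^{\otimes n}$, whose constituents are the $V_\lambda$ with at most four rows. The sign representation is absent, so
\begin{equation}\label{gamma}
\Gamma_t:=\sup_{\rho(0)\ne\bar\rho}\frac{\|\rho(t)-\bar\rho\|_\HS}{\|\rho(0)-\bar\rho\|_\HS}\le\|T_t\|_* ,
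\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Logarithms are natural unless a base is shown. For $2\le k\le n$ we set
\[
\nu=\frac{\max\{n-k,1\}}{n-1},\qquad \tau=\frac{\log n}{\log(1/\nu)}+\log\log n .
\]
For $k<n$, the number $\nu$ is the mean-square rate of the reduced states found in \cite[Theorem 3]{LLWQ}. The first term of $\tau$ is the time at which their mean-square error has dropped by a factor $n$.

\subsection{Deterministic Quantum Clique Gossiping}

Our first result produces a periodic schedule by sampling a single period.

\begin{theorem}\label{thm1}
For every $\varepsilon\in(0,1)$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le k\le n$. Draw $c$ independent uniform $k$-cycles and repeat them periodically.

\noindent(i) If $c\ge C\tau$, then $\|T_c\|_*^2\le\nu^{(1-\varepsilon)c}$ with probability at least $1-1/n$. On this event, for all initial states and all $t\ge0$,
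\[
\|\rho(t)-\bar\rho\|_\HS^2\le\nu^{(1-\varepsilon)(t-c)}\,\|\rho(0)-\bar\rho\|_\HS^2 .
\]
(ii) If $k<n$ and $c\le\log n/(4\log(1/\nu))$, then with probability at least $1-n^{-1/2}$ some qubit belongs to no clique.
\end{theorem}

The first term of $\tau$ dominates when $n-k\ge n^{1-1/\log\log n}$, and in particular when $k\le n/2$. In this range the two parts match up to a constant factor. The number of random cliques needed for fast convergence of the quantum state then has the same order as the number needed to cover the classical network.

For the largest cliques, the resulting schedule is nearly optimal among all schedules. In the next theorem the network may be entangled with a reference system, on which both (\ref{sys}) and the symmetrization act trivially.

\begin{theorem}\label{thm2}
For every $\varepsilon\in(0,1)$ there is $C$ such that, for all sufficiently large $n$, some schedule of $n$-cycles with period $c\le C\log\log n$ has the following properties.

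\noindent(i) For every reference system, every joint initial state and every $t\ge(1+\varepsilon)2n/\log_2n$,
\[
\tfrac12\|\rho(t)-\bar\rho\|_1\le2^{-\varepsilon n/4}.
\]
(ii) Let $m\le n-2$ and $t\ge(1+\varepsilon)m+c+3$. Under a permutation with law $T_t$, the image of any $m$-tuple of distinct points is within total variation distance $1/n$ of uniform.

\noindent Conversely, suppose that the network starts maximally entangled with a reference system. For every deterministic schedule, with cliques of any sizes, and every $t\le(1-\varepsilon)2n/\log_2n$,
\[
\tfrac12\|\rho(t)-\bar\rho\|_1\ge1-(n+1)^{3/2}\,2^{-\varepsilon n}.
\]
\end{theorem}

Averaging over an $n$-cycle amounts to a uniformly random cut of a deck of cards in a prescribed cyclic order. Part (ii) thus concerns random cuts separated by $c$ fixed shuffles. At least $(1-o(1))m$ cuts are necessary, because $t$ cuts have at most $n^t$ outcomes.

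\subsection{Random Quantum Clique Gossiping}

Both theorems follow from an estimate for the random algorithm in which the supremum over initial states is inside the expectation.

\begin{theorem}\label{thm3}
For every $\varepsilon\in(0,1)$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le k\le n$. If $\pi_1,\pi_2,\dots$ are independent uniform $k$-cycles, then for all $t\ge0$,
\[
\nu^t\le\E\,\Gamma_t^2\le\E\|T_t\|_*^2\le\nu^{(1-\varepsilon)(t-C\tau)} .
\]
\end{theorem}

In particular, the mean-square rate $\nu_*$ of the network state introduced in \cite{LLWQ} satisfies $\log\nu_*=(1+o(1))\log\nu$, uniformly in $k$. The main content of the theorem is the short delay $C\tau$. For $k\le n/2$, choosing the initial state after seeing the schedule costs only a polynomial prefactor, although the state space has exponential dimension.

\subsection{Examples}

\subsubsection{Length of the Period}

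For fixed $\varepsilon$, Theorem \ref{thm1} gives the following values.
\[
\begin{array}{c|c|c}
\text{clique size }k&\nu&\text{period}\\ \hline
\lfloor\sqrt n\rfloor&1-(1+o(1))n^{-1/2}&O(\sqrt n\log n)\\
\lfloor n/2\rfloor&1/2+o(1)&O(\log n)\\
n-\lfloor\sqrt n\rfloor&(1+o(1))n^{-1/2}&O(\log\log n)\\
n&1/(n-1)&O(\log\log n)
\end{array}
\]
For comparison, $T_t^*T_t$ gives mass at least $k^{-t}$ to the identity, so its trace on $(\mathbb C^4)^{\otimes n}$ is at least $4^nk^{-t}$. The invariant operators contribute only $\binom{n+3}3$. In every row, bounding $\Gamma_t^2$ by the rest of this trace would require a period of order at least $n/\log n$.

\subsubsection{Dependence on the Cyclic Orders}

Every schedule of $n$-cycles equalizes the reduced states in one step, but the network state can still converge slowly. Alternate $\pi_1=(1\,2\,3\cdots n)$ and $\pi_2=(2\,1\,3\cdots n)$, and let $\mathsf Z_j$ be the Pauli $Z$ operator of qubit $j$. The operator $\sum_j\mathsf Z_j\mathsf Z_{\pi_i(j)}$ is fixed by $P_{\pi_i}$. The two sums share $n-2$ of their $n$ orthogonal terms. After their symmetric parts are removed, the cosine of the angle between them is $1-O(1/n)$. This schedule therefore has a mode that shrinks only by a factor $1-O(1/n)$ per period.

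\section{Methods}

We first deduce Theorems \ref{thm1} and \ref{thm2} from Theorem \ref{thm3}, whose proof does not use them.

\subsection{Proof of Theorem \ref{thm1}}

(i) Let $C'\ge1$ be the constant of Theorem \ref{thm3} for $\varepsilon/3$. If $c\ge3C'\tau/\varepsilon$, then $\E\|T_c\|_*^2\le\nu^{(1-2\varepsilon/3)c}$. By Markov's inequality, the asserted bound fails with probability at most $\nu^{\varepsilon c/3}\le\nu^\tau\le1/n$. For the periodic schedule we have $\|T_t\|_*\le\|T_c\|_*^{\lfloor t/c\rfloor}$, and (\ref{gamma}) gives the claim.

\noindent(ii) Since $1-k/n=\nu(1-1/n)\ge\nu^2$, the expected number of uncovered qubits is at least $n\nu^{2c}\ge\sqrt n$. The events that two given qubits are uncovered are negatively correlated. The variance is therefore at most the mean, and Chebyshev's inequality applies. \qed

\subsection{Proof of Theorem \ref{thm2}}

Apply Theorem \ref{thm1} with $k=n$ and $\varepsilon/4$. Since $(1-\varepsilon/4)(1+\varepsilon/2)>1$, for large $n$ we obtain a schedule of period $c=O(\log\log n)$ with
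\begin{equation}\label{periodic}
\|T_t\|_*^2\le n^{-(t-c)/(1+\varepsilon/2)}\qquad(t\ge c).
\end{equation}
For (i), convexity and the Schmidt decomposition allow us to assume that the reference system has dimension $2^n$. Then
\[
\|\rho(t)-\bar\rho\|_1\le2^n\|\rho(t)-\bar\rho\|_\HS\le2^n\|T_t\|_*\le2^{-\varepsilon n/3+o(n)} .
\]
For (ii), the action on $m$-tuples does not contain the sign representation. By Cauchy--Schwarz the total variation distance is at most $n^{m/2}\|T_t\|_*$, which is at most $1/n$ by (\ref{periodic}).

For the converse, $\rho(t)$ is a mixture of at most $n^t\le4^{(1-\varepsilon)n}$ pure states. Let $\Pi$ be the projection onto its support. For the maximally entangled input,
\[
\tr\bar\rho^2=\frac1{4^nn!}\sum_y|\tr U_y|^2=4^{-n}\binom{n+3}3\le4^{-n}(n+1)^3 .
\]
Hence $\tr(\Pi\bar\rho)\le(n^t\tr\bar\rho^2)^{1/2}\le(n+1)^{3/2}2^{-\varepsilon n}$, whereas $\tr(\Pi\rho(t))=1$. \qed

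\subsection{Proof of Theorem \ref{thm3}}

\subsubsection{Preliminaries and the Lower Bound}

Let $\lambda'$ be the transpose of $\lambda$. The \emph{depth} of $\lambda$ is $n-\max\{\lambda_1,\lambda_1'\}$. For real $m$, let $\Lambda_m$ be the set of partitions with depth in $[1,m]$. For integer $m$, let $\Omega_m$ be the set of $m$-tuples of distinct points, of size $(n)_m=n(n-1)\cdots(n-m+1)$. We use the following facts; see \cite{Sagan} for background.

\begin{itemize}
\item[(F1)] The representation $\ell^2(\Omega_m)$ has character $(\fix y)_m$, where $\fix y$ is the number of fixed points. It contains $V_\lambda$ exactly when $\lambda_1\ge n-m$, and it contains the trivial representation once. Also $V_{\lambda'}=V_\lambda\otimes\sgn$.

\item[(F2)] There are at most $e^{3\sqrt n}$ partitions of $n$, and at most $2^{m+1}$ have depth at most $m$. A partition of depth $m$ satisfies
\[
\max\Big\{2^{m/2},\binom{n-m}m\Big\}\le d_\lambda\le n^m .
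\]

\item[(F3)] The element $\sum_\sigma(1-\sigma)$, summed over transpositions, acts on $V_\lambda$ as the scalar $\binom n2-\sum_{(i,j)\in\lambda}(j-i)$ \cite{DS}. If $\lambda_1=n-M\ge n/2$, this scalar is at least $M(n-M+1)\ge Mn/2$.

\item[(F4)] (M\"uller and Schlage-Puchta \cite{MSP}.) If $n$ is sufficiently large, $1\le f\le n$ and $\fix y\le f$, then for all $\lambda$,
\[
|\chi_\lambda(y)|/d_\lambda\le d_\lambda^{-\log(n/f)/(32\log n)} .
\]
\end{itemize}
The bound $2^{m/2}$ in (F2) follows by induction from the branching rule. Removing a box lowers the depth by at most one. A non-rectangular diagram has two removable boxes, and a rectangle of positive depth has two ways to lose two boxes. For the binomial bound, take $\lambda_1=n-m\ge m$, put $1,\dots,m$ in the first row, and choose any $m$ of the other entries for the lower rows.

The measure $\bar P=\E P_{\pi_1}$ is central, and acts on $V_\lambda$ as a scalar $a_\lambda\ge0$. This scalar is the fraction of the dimensions of $V_\lambda$ fixed by a $k$-cycle. Each $P_\pi$ is an orthogonal projection, so averaging from the middle outward gives
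\begin{equation}\label{mean}
\E\,T_t^*T_t=\bar P^{\,t}.
\end{equation}
We have $a_{(n-1,1)}=(n-k)/(n-1)$. For $k=n$, the exterior square of $V_{(n-1,1)}$ gives $a_{(n-2,1,1)}=\lfloor\frac{n-1}2\rfloor/\binom{n-1}2\ge1/(n-1)$. In all cases some nontrivial $\lambda$ with at most three rows has $a_\lambda\ge\nu$. Take $\rho(0)=2^{-n}I+X$, where $X\ne0$ is a small Hermitian operator in the isotypic component of this $\lambda$. Then (\ref{mean}) gives $\E\Gamma_t^2\ge\nu^t$. It remains to bound $\E\|T_t\|_*^2$ from above.

\subsubsection{A Random Permutation Displaces the Slow Subspace}

The following lemma is the main step. It assumes contraction only up to depth $h$, and draws a conclusion at a depth $M$ that may be much larger. For a self-adjoint operator $A$, notation such as $\one[A\ge a]$ denotes a spectral projection.

\begin{lemma}\label{key}
Let $h,L,M$ be positive integers and let $u,\gamma\in(0,1]$ satisfy
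\[
128h\le M,\qquad LM\le un,\qquad u^\gamma\le e^{-20}.
\]
Let $T$ be a probability measure on $S_n$, and let $\alpha\in[u^h,1]$ satisfy $\|T\|_\mu^2\le\alpha$ for all $\mu\in\Lambda_h$. Let $\lambda$ have depth $M$, and put $Q=\one[TT^*>\alpha^{1-\gamma}]$ on $V_\lambda$. Then a uniform $y\in S_n$ satisfies
\[
\Prob\big(\|QyQ\|>6u^{\gamma h/16}\big)\le n^Me^{-2hL}.
\]
\end{lemma}

\begin{proof}
We may assume $\alpha<1$. Put $N=TT^*$ and $s=\lfloor un\rfloor$. If $\lambda_1=n-M$, let $V=V_\lambda$ and $\tilde N=N$. Otherwise let $V=V_{\lambda'}$ and $\tilde N(y)=\sgn(y)N(y)$, which does not change $\|QyQ\|$. In both cases $V\subset\ell^2(\Omega_M)$, the element $\tilde N$ is positive semidefinite in every representation, and $Q$ is a spectral projection of $\tilde N$ on $V$. Extend $Q$ by zero to $\ell^2(\Omega_M)$.

\emph{Step 1: the range of $Q$ avoids small sets.} Fix a set $U$ of $s$ points and a set $I$ of $h$ coordinates. Let $\Pi_{I,U}$ project $\ell^2(\Omega_M)$ onto the tuples whose coordinates in $I$ all lie in $U$. For a unit vector $v$ in its range, define a unit vector in $\ell^2(\Omega_h)$ by
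\[
\bar v(\mathbf z)=\Big(\sum_{\mathbf j:\ \mathbf j_I=\mathbf z}|v(\mathbf j)|^2\Big)^{1/2}.
\]
Cauchy--Schwarz gives $|\langle v,yv\rangle|\le\langle\bar v,y\bar v\rangle$ for every $y$. The support of $\bar v$ has density at most $u^h$, so its projection onto the constants has squared norm at most $u^h$. For every integer $p\ge1$, (F1) now gives
\[
\langle v,\tilde N^pv\rangle\le\langle\bar v,N^p\bar v\rangle\le\alpha^p+u^h .
\]
Choose the largest $p$ with $\alpha^p\ge u^h$. Then $p\ge1$ and $\alpha^{2p}<u^h$. Since $Q\le\alpha^{-(1-\gamma)p}\tilde N^p$,
\begin{equation}\label{spread}
\|\Pi_{I,U}Q\|^2\le2\alpha^{\gamma p}\le2u^{\gamma h/2}.
\end{equation}

For $(\mathbf i,\mathbf j)\in\Omega_s\times\Omega_M$, let $w$ be the number of points common to the two tuples. Let $E_a$ project $\ell^2(\Omega_s\times\Omega_M)$ onto $\{w\le a\}$, and put $a_0=\lfloor M/64\rfloor$. If $w>a_0$, the fraction of $h$-sets $I$ with $\mathbf j_I$ contained in $\mathbf i$ is at least $((w-h)/M)^h\ge128^{-h}$. We apply (\ref{spread}) for each fixed $\mathbf i$ and average over $I$. Since $128\le u^{-\gamma/4}$, this yields
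\begin{equation}\label{large}
\|(1-E_{a_0})(1\otimes Q)\|^2\le128^h\cdot2u^{\gamma h/2}\le2u^{\gamma h/4}.
\end{equation}

\emph{Step 2: an operator that detects overlap.} On $\ell^2(\Omega_s)\otimes\ell^2(\Omega_M)$ consider
\[
K=\sum_{\sigma}(1-\sigma)\otimes(1-\sigma),\qquad \Pi=\one[K\ge Mn/2],
\]
where the sum is over transpositions. The term of $\sigma$ lies between zero and four times the indicator that $\sigma$ moves both tuples. At most $nw+sM$ transpositions move both. Therefore
\[
\|E_aKE_a\|\le4(na+sM).
\]
Only the terms $\sigma\otimes1$ and $1\otimes\sigma$ change $w$, and they change it by at most one. They raise it when $\sigma$ joins $\mathbf i\setminus\mathbf j$ to $\mathbf j\setminus\mathbf i$, which accounts for at most $2sM$ terms. They lower it when $\sigma$ joins a common point to a point in neither tuple, which accounts for at most $2Mn$ terms. Bounding the norm by the geometric mean of the largest absolute row and column sums, we get
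\[
\|E_aK(E_{a+1}-E_a)\|\le2Mn\sqrt u .
\]
The restriction of $K$ to the range of $\Pi$ has an inverse of norm at most $2/(Mn)$. Also $E_aK=E_aKE_{a+1}$. Hence
\[
\|E_a\Pi\|\le\frac2{Mn}\|E_aK\Pi\|\le\Big(\frac{8a}M+8u\Big)\|E_a\Pi\|+4\sqrt u\,\|E_{a+1}\Pi\| .
\]
For $a\le M/32$ this gives $\|E_a\Pi\|\le8\sqrt u\,\|E_{a+1}\Pi\|$. Iterating $2h$ times from $a_0$, we obtain $\|E_{a_0}\Pi\|\le(64u)^h\le u^{\gamma h/8}$. Together with (\ref{large}), this shows
\begin{equation}\label{theta}
\|\Pi(1\otimes Q)\|\le3u^{\gamma h/8}.
\end{equation}
The operator $K$ comes from the group algebra of $S_n\times S_n$. Thus (\ref{theta}) also holds on $W\otimes V$ for every unitary representation $W$ whose constituents occur in $\ell^2(\Omega_s)$.

\emph{Step 3: high moments.} Let $L^2(S_n)\otimes V$ be the space of $V$-valued functions on $S_n$, with the uniform probability measure. Define unitary operators on it by
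\[
(YF)(y)=yF(y),\qquad(\mathsf r_gF)(y)=F(yg),\qquad(\mathsf l_gF)(y)=F(g^{-1}y).
\]
Direct substitution gives $Y^*\mathsf r_gY=\mathsf r_g\otimes g$ and $Y\mathsf l_gY^*=\mathsf l_g\otimes g$. Put
\[
\Delta=\sum_\sigma(1-\mathsf r_\sigma)=\sum_\sigma(1-\mathsf l_\sigma),
\]
and let $\Delta_V\ge Mn/2$ be the scalar of (F3) for $V$. Then
\[
\Delta-Y^*\Delta Y=K_{\mathsf r}-\Delta_V,\qquad \Delta-Y\Delta Y^*=K_{\mathsf l}-\Delta_V .
\]
Here $K_{\mathsf r}$ and $K_{\mathsf l}$ denote $K$ with right and left translation in the first factor. Conjugation by $Y$ takes the first difference to the negative of the second. Consequently
\begin{equation}\label{split}
Y=Y\,\one[K_{\mathsf r}\ge\Delta_V]+\one[K_{\mathsf l}>\Delta_V]\,Y .
\end{equation}

Let $\mathcal A_a\subset L^2(S_n)$ be spanned by the functions that depend on the values of $y$ at no more than $a$ points. This is the span of the matrix coefficients of $\ell^2(\Omega_a)$. It is invariant under both translations, and under either one its constituents occur in $\ell^2(\Omega_a)$. By (\ref{theta}) and (\ref{split}), the compression of $QYQ$ to $\mathcal A_s\otimes V$ has norm at most $6u^{\gamma h/8}$.

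The matrix entries of $y$ and $y^{-1}$ on $V$ belong to $\mathcal A_M$. So both $QYQ$ and its adjoint map $\mathcal A_a\otimes V$ into $\mathcal A_{a+M}\otimes V$. Apply these two operators alternately, $L$ times in all, to a constant function. Since $LM\le s$, every intermediate function lies in $\mathcal A_s\otimes V$. Summing the squared norms of the results over an orthonormal basis of $V$ gives
\[
\E\tr\big[\big((QyQ)^*(QyQ)\big)^L\big]\le d_\lambda\,(6u^{\gamma h/8})^{2L}.
\]
By Markov's inequality, the probability in the lemma is at most $d_\lambda u^{\gamma hL/8}\le n^Me^{-2hL}$.
\end{proof}

\subsubsection{Blocks of Gossip Steps}

For the rest of the proof, set
\[
\delta=\varepsilon/20,\qquad\eta=\nu^{1-10\delta},\qquad R=\lceil64/\delta\rceil,\qquad x_*=(\log n)^{2/\delta},\qquad t_0=\lceil C_0\tau\rceil .
\]
The constant $C_0\ge4(R+1)/\delta^2$ will be chosen at the end, in terms of $\delta$ only. We take $n$ sufficiently large in terms of $\delta$ and $C_0$. All estimates are uniform in $k$.

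To a scale $x\in[x_*,n]$ we attach the numbers
\begin{equation}\label{scale}
b=\Big\lceil\frac{\log x}{2\log(1/\nu)}\Big\rceil,\qquad B=Rb,\qquad f=nx^{-3\delta}.
\end{equation}
They satisfy $\sqrt n\le f\le n/2$ and $1/n\le\nu^b\le x^{-1/2}$. To check the lower bound on $\nu^b$, use $\nu\ge1/n$ if $b=1$, and $\nu^b\ge\nu^{2(b-1)}\ge1/x$ otherwise. It follows that
\begin{equation}\label{etaB}
8n^{-R}\le\eta^B\le\tfrac14 .
\end{equation}

The next lemma compares a block of $B$ steps with a uniform permutation. We write $|Z|$ for the total mass of a measure, and $\hat\omega(\mu)=\sum_y\omega(y)\chi_\mu(y)/d_\mu$.

\begin{lemma}\label{block}
Let $S$ be the product of $B$ independent gossip steps. There is a splitting $S^*S=Z+Z'$ into nonnegative measures determined by $S$ such that $\E|Z'|\le\eta^B/4$, and $\omega=\E Z$ is a class function with
\[
|\hat\omega(\mu)|\le\min\big\{d_\mu^{-2\log(n/f)/\log n},\ n^{2f}d_\mu^{-2}\big\},\qquad \omega(y)\le n^{3f}/n!
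\]
for all $\mu$ and $y$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_R$ be independent with law $\bar P^{\,b}$. By (\ref{mean}), their product has law $\E S^*S=\bar P^B$. We have
\begin{equation}\label{fix}
\E\fix y_i=1+(n-1)a_{(n-1,1)}^b\le2n\nu^b,
\end{equation}
so $\Prob(\fix y_i>f)\le2x^{3\delta}\nu^b\le2\nu^{(1-6\delta)b}$. Let $\mathcal G$ be the event that at least $64$ of the $y_i$ have at most $f$ fixed points. Then
\[
\Prob(\mathcal G^c)\le2^R\big(2\nu^{(1-6\delta)b}\big)^{R-63}\le4^R\nu^{(1-7\delta)B}\le\eta^B/4 .
\]
Put $\omega(y)=\Prob(\mathcal G,\ y_1\cdots y_R=y)$ and $Z(y)=(S^*S)(y)\,\omega(y)/\bar P^B(y)$, with $0/0=0$. Then $0\le Z\le S^*S$ pointwise, $\E Z=\omega$, and $\E|Z'|=\Prob(\mathcal G^c)$.

Conditioning on the conjugacy classes of the $y_i$ gives
\[
\hat\omega(\mu)=\E\Big[\one_{\mathcal G}\prod_{i=1}^R\frac{\chi_\mu(y_i)}{d_\mu}\Big].
\]
The first bound on $\hat\omega$ follows from (F4). For the second, suppose that $y$ has $f'\le f$ fixed points, and restrict $V_\mu$ to the symmetric group on the other $n-f'$ points. This subgroup has index at most $n^f$. By Frobenius reciprocity, every constituent of the restriction has dimension at least $d_\mu/n^f$. In the subgroup, $y$ has no fixed points, so (F4) gives $|\chi_\mu(y)|/d_\mu\le(d_\mu/n^f)^{-1/32}$. Taking $64$ such factors proves the second bound. Finally, Fourier inversion gives
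\[
n!\,\omega(y)\le\sum_\mu d_\mu^2|\hat\omega(\mu)|\le e^{3\sqrt n}n^{2f}\le n^{3f}.\qedhere
\]
\end{proof}

\subsubsection{Two Induction Steps}

For an operator $A$ on $V_\lambda$ and $\theta\ge0$, let $s_{\lambda,\theta}(A)$ be its $(\lfloor\theta d_\lambda\rfloor+1)$st largest singular value, or zero if there is none. This is the norm that remains after a fraction $\theta$ of the directions is discarded. It equals the operator norm if $\theta d_\lambda<1$. For $\theta>0$,
\begin{equation}\label{HS}
s_{\lambda,\theta}(A)^2\le\|A\|_\HS^2/(\theta d_\lambda).
\end{equation}
For a set $\Lambda$ of partitions, we say that $(\Lambda,\theta)$ \emph{has delay} $D\ge0$ if
\[
\E\max_{\lambda\in\Lambda}s_{\lambda,\theta}(T_t)^2\le\eta^{t-D}\qquad\text{for all }0\le t\le t_0 .
\]
We will decrease $\theta$ and enlarge $\Lambda$. Each operation adds to the delay and leaves the rate $\eta$ unchanged.

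Both operations use the following observation. Suppose that $\Psi:\{0,\dots,t_0\}\to[0,1]$ satisfies
\begin{equation}\label{rec}
\Psi(t+B)\le2\eta^{t-D}+\tfrac12\eta^B\Psi(t)\qquad(0\le t\le t_0-B).
\end{equation}
Induction, starting from $t<B$, gives $\Psi(t)\le4\eta^{t-D-B}$. By (\ref{etaB}), it follows that $\Psi(t)\le\eta^{t-D-2B}$.

\begin{lemma}\label{thin}
Suppose that $(\Lambda,\theta)$ has delay $D$, where $\theta>0$ and $3|\Lambda|\theta^{\delta/4}\le n^{-R}$. Let $x\in[x_*,n]$ be a scale for which $x=n$ or $n^f\le\theta^{-1/10}$. Then $(\Lambda,\theta^{1+\delta/4})$ has delay $D+2B$.
\end{lemma}

\begin{proof}
Let $Q$ be an orthogonal projection on $V_\lambda$ of rank at most $\theta d_\lambda$. Let $Q^{(\mu)}$ be its $\mu$-isotypic component under conjugation by $S_n$. We have $\tr(QgQg^{-1})\ge0$, and by Schur's lemma its average over $g$ is $(\tr Q)^2/d_\lambda$. Hence
\[
\|Q^{(\mu)}\|_\HS^2=\frac{d_\mu}{n!}\sum_g\chi_\mu(g)\tr(QgQg^{-1})\le d_\mu^2\theta^2d_\lambda .
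\]
By (F2), at most $2\theta^{-2/5}$ partitions have $d_\mu\le\theta^{-1/5}$. For all other $\mu$, Lemma \ref{block} gives $|\hat\omega(\mu)|\le\theta^\delta$ under either hypothesis on $x$. Since $\sum_\mu\|Q^{(\mu)}\|_\HS^2\le\theta d_\lambda$, we obtain
\begin{equation}\label{overlap}
\sum_y\omega(y)\|QyQ\|_\HS^2=\sum_\mu\hat\omega(\mu)\|Q^{(\mu)}\|_\HS^2\le(2\theta^{6/5}+\theta^{1+\delta})d_\lambda\le3\theta^{1+\delta}d_\lambda .
\end{equation}

Now condition on $T=T_t$, and write $T_{t+B}=ST$ with $S$ independent of $T$. Let $Q_\lambda$ project onto the top $\lfloor\theta d_\lambda\rfloor$ eigenvectors of $TT^*$ on $V_\lambda$, and put $\zeta=\theta^{1+\delta/2}$. In the notation of Lemma \ref{block},
\[
s_{\lambda,\zeta}(SQ_\lambda)^2=s_{\lambda,\zeta}(Q_\lambda S^*SQ_\lambda)\le|Z'|+s_{\lambda,\zeta}(Q_\lambda ZQ_\lambda).
\]
Since $|Z|\le1$, convexity bounds $\E\|Q_\lambda ZQ_\lambda\|_\HS^2$ by the left side of (\ref{overlap}). Using (\ref{HS}) and (\ref{etaB}), we get
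\begin{equation}\label{gain}
\E\max_{\lambda\in\Lambda}s_{\lambda,\zeta}(SQ_\lambda)^2\le\tfrac14\eta^B+(3|\Lambda|\theta^{\delta/2})^{1/2}\le\tfrac12\eta^B .
\end{equation}

For $\theta'\in[0,1]$, let $Q'$ project onto the top $\lfloor\theta'd_\lambda\rfloor$ eigenvectors of $TT^*$. Then
\[
TT^*\le s_{\lambda,\theta}(T)^2I+s_{\lambda,\theta'}(T)^2Q_\lambda+Q' .
\]
Multiplying by $S$ on the left and $S^*$ on the right, and applying Weyl's inequalities, gives
\[
s_{\lambda,\theta'+\zeta}(ST)^2\le s_{\lambda,\theta}(T)^2+s_{\lambda,\theta'}(T)^2\,s_{\lambda,\zeta}(SQ_\lambda)^2 .
\]
By (\ref{gain}), the function $\Psi(t)=\E\max_{\lambda\in\Lambda}s_{\lambda,\lfloor t/B\rfloor\zeta}(T_t)^2$ satisfies (\ref{rec}). This proves the lemma, because $t_0\zeta\le n^2\zeta\le\theta^{1+\delta/4}$.
\end{proof}

\begin{lemma}\label{deep}
Let $m\ge128$ and $x=n/m\ge x_*$, with $B$ and $f$ given by (\ref{scale}). Put $u=x^{-\delta}$ and $h=\lfloor m/128\rfloor$. Suppose that $\gamma\in(0,1]$ and
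\begin{equation}\label{cond}
u^\gamma\le e^{-20},\qquad u^h\le\nu^{t_0},\qquad6u^{\gamma h/16}\le n^{-R}.
\end{equation}
If $(\Lambda_m,0)$ has delay $D$, then $(\Lambda_{m'},0)$ has delay $D+\gamma t_0+2B$, where $m'=mx^\delta$.
\end{lemma}

\begin{proof}
Condition on $T=T_t$, write $T_{t+B}=ST$, and put
\[
\alpha=\max\Big\{u^h,\ \max_{\mu\in\Lambda_m}\|T\|_\mu^2\Big\},\qquad Q_\lambda=\one[TT^*>\alpha^{1-\gamma}]\ \text{ on }V_\lambda .
\]
Then $Q_\lambda=0$ for $\lambda\in\Lambda_m$. For every other $\lambda\in\Lambda_{m'}$, Lemma \ref{key} applies with $L=\lfloor un/m'\rfloor=\lfloor x^{1-2\delta}\rfloor$. Here $m'\le f$ and
\[
hL\ge\frac{nx^{-2\delta}}{512}=\frac{fx^\delta}{512}\ge\frac{f\log^2n}{512}.
\]
The tail in Lemma \ref{key} is therefore small enough to absorb the density bound of Lemma \ref{block}:
\[
\sum_y\omega(y)\max_{\lambda\in\Lambda_{m'}}\|Q_\lambda yQ_\lambda\|\le n^{-R}+n^{3f}e^{3\sqrt n}n^{m'}e^{-2hL}\le2n^{-R}.
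\]
Since $\|SQ_\lambda\|^2\le|Z'|+\|Q_\lambda ZQ_\lambda\|$, we conclude that, conditionally on $T$,
\[
\E\max_{\lambda\in\Lambda_{m'}}\|SQ_\lambda\|^2\le\tfrac12\eta^B .
\]
On $V_\lambda$ we have $TT^*\le\alpha^{1-\gamma}I+\|T\|_\lambda^2Q_\lambda$, so
\[
\|ST\|_\lambda^2\le\alpha^{1-\gamma}+\|T\|_\lambda^2\,\|SQ_\lambda\|^2 .
\]
Now average over $T$ as well. For $t\le t_0$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\alpha^{1-\gamma}\le(\nu^{t_0}+\eta^{t-D})^{1-\gamma}\le2\eta^{t-D-\gamma t_0}.
\end{equation}
Thus $\Psi(t)=\E\max_{\lambda\in\Lambda_{m'}}\|T_t\|_\lambda^2$ satisfies (\ref{rec}) with $D+\gamma t_0$ in place of $D$.
\end{proof}

\subsubsection{Completion of the Proof}

Define $H$ by $\nu^{t_0}=n^{-H}$, so that $C_0\le H\le C_0(1+\log\log n)+1$. Below, the constants in $O_\delta(\cdot)$ do not depend on $C_0$.

\medskip
\emph{Small depths.} Let $m_0=128\lceil2H/\delta\rceil$, and let $b$ belong to the scale $x=n$. Suppose that $\lambda$ has depth $m\in[1,m_0]$. Then $V_\lambda$ occurs in $\ell^2(\Omega_m)$ or in its twist by the sign. The element $\bar P^{\,b}$ is positive semidefinite, so comparing traces and using (\ref{fix}) gives
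\[
d_\lambda a_\lambda^b\le\sum_y\bar P^{\,b}(y)(\fix y)_m\le2n^m\nu^b .
\]
By (F2), $a_\lambda^b\le2(2m)^m\nu^b=n^{o(1)}\nu^b$. Since $\nu^b\le n^{-1/2}$, this implies $a_\lambda\le\eta$.

Put $\theta_0=n^{-\delta H}$, and note that $3|\Lambda_{m_0}|\le n$. By (\ref{mean}) and (\ref{HS}),
\[
\E\max_{\lambda\in\Lambda_{m_0}}s_{\lambda,\theta_0}(T_t)^2\le n^{2\delta H}\eta^t\le\eta^{t-4\delta t_0}.
\]
As $\delta^2H/4\ge R+1$, we can apply Lemma \ref{thin} repeatedly with $x=n$. We have $m_0/(\delta H)\le384/\delta^2$, so after $O_\delta(1)$ applications the discarded fraction is below $n^{-m_0}$. By (F2), no direction is then discarded. Hence $(\Lambda_{m_0},0)$ has delay
\[
D_1=4\delta t_0+O_\delta(\tau).
\]

\emph{Intermediate depths.} Put $x_0=n/m_0$, $x_{j+1}=x_j^{1-\delta}$ and $m_j=n/x_j$. Let $J$ be the first index with $x_J<x_*$. Then $J=O_\delta(\log\log n)$. For $j=0,\dots,J-1$ we apply Lemma \ref{deep} with $m=m_j$ and $\gamma=\gamma_j$, where
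\[
\gamma_0=\delta,\qquad\gamma_j=\frac{20}{\delta\log x_j}\quad(j\ge1).
\]
We check (\ref{cond}). For $j=0$ we have $u\le n^{-\delta/2}$ and $h\ge2H/\delta$. Thus $u^\gamma\le e^{-20}$, $u^h\le n^{-H}$ and $6u^{\gamma h/16}\le6n^{-\delta H/16}\le n^{-R}$. For $j\ge1$ we have $u^\gamma=e^{-20}$ and $h\ge n^{\delta/2}/256$, which give the other two conditions.

The numbers $\log x_j$ form a geometric progression. Therefore
\[
\sum_{j<J}\log x_j\le\frac{\log n}\delta,\qquad\sum_{1\le j<J}\gamma_j\le\frac{20}{\delta^2\log x_*}=o(1).
\]
By (\ref{scale}), the block lengths sum to $O_\delta(\tau)$. Hence $(\Lambda_{n/x_*},0)$ has delay
\[
D_2=(5\delta+o(1))t_0+O_\delta(\tau).
\]

\emph{Large depths.} Let $\Lambda$ consist of the partitions of depth greater than $n/x_*$. Put
\[
h=\Big\lfloor\frac n{x_*\log^3n}\Big\rfloor,\qquad N=T_tT_t^*,\qquad\alpha=\max\Big\{n^{-h/2},\ \max_{\mu\in\Lambda_h}\|T_t\|_\mu^2\Big\}.
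\]
We claim that, for every $\lambda\in\Lambda$,
\begin{equation}\label{top}
s_{\lambda,e^{-h}}(T_t)^2\le\alpha^{1-\delta}.
\end{equation}
Assume $\alpha<1$, and choose the largest integer $p$ with $\alpha^p\ge n^{-h/2}$. Then $p\ge1$ and $\alpha^p\le n^{-h/4}$. The normalized trace of $N^p$ on $\ell^2(\Omega_h)$ is at most $\alpha^p+1/(n)_h\le2\alpha^p$. A permutation with more than $n/2$ fixed points fixes at least a fraction $3^{-h}$ of $\Omega_h$. Such permutations therefore have total mass at most $2\cdot3^h\alpha^p$ under $N^p$. For every other permutation, (F2) and (F4) give
\[
|\chi_\lambda(y)|/d_\lambda\le\exp(-h\log^2n/134)\le\alpha^p .
\]
The normalized trace of $N^p$ on $V_\lambda$ is thus at most $3^{h+1}\alpha^p$. It follows that the fraction of eigenvalues of $N$ above $\alpha^{1-\delta}$ is at most
\[
3^{h+1}\alpha^{\delta p}\le3^{h+1}n^{-\delta h/4}\le e^{-h}.
\]
This proves (\ref{top}).

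We take expectations as in (\ref{jensen}), using $n^{-h/2}\le\nu^{t_0}$ and $2\le\eta^{-\delta t_0}$. The result is that $(\Lambda,e^{-h})$ has delay $D_2+2\delta t_0$. Now apply Lemma \ref{thin} repeatedly with $x=x_*^{1/\delta}$, so that $f=n/x_*^3$. Its hypotheses hold because $f\log n\le h/10$ and $|\Lambda|\le e^{3\sqrt n}$. After $O_\delta(\log\log n)$ applications, the discarded fraction is below $1/n!$. The added delay is
\[
O_\delta\Big(\frac{(\log\log n)^2}{\log(1/\nu)}+\log\log n\Big)=O_\delta(\tau).
\]

Both $(\Lambda_{n/x_*},0)$ and $(\Lambda,0)$ therefore have delay $(7\delta+o(1))t_0+O_\delta(\tau)$. Choose $C_0$ so large that this is at most $8\delta t_0$ for large $n$. The two sets contain every $\lambda$ with $d_\lambda>1$, so
\[
\E\|T_{t_0}\|_*^2\le2\eta^{(1-8\delta)t_0}\le2\nu^{(1-18\delta)t_0}\le\nu^{(1-\varepsilon)t_0}.
\]
Finally, $\|\cdot\|_*$ is submultiplicative and disjoint blocks of steps are independent. For every $t\ge0$,
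\[
\E\|T_t\|_*^2\le\nu^{(1-\varepsilon)t_0\lfloor t/t_0\rfloor}\le\nu^{(1-\varepsilon)(t-t_0)} .
\]
This proves Theorem \ref{thm3} with $C=C_0+1$. \qed

\section{Conclusions}

In large networks with uniformly sampled cliques, the acceleration that cliques give to the reduced states extends to the whole quantum state, up to an arbitrarily small loss in the exponent and a floor of $1/(n-1)$ on the rate. It persists when a short list of cycles is reused forever. For $k\le n/2$, the number of sampled cycles required has the order of the classical covering threshold. For $k=n$, a list of $O_\varepsilon(\log\log n)$ cycles comes within a factor $1+\varepsilon+o(1)$ of the best possible consensus time when entangled inputs are allowed.

We have not shown that the term $\log\log n$ is necessary, and we have not optimized the constants. It would be interesting to know whether two random $n$-cycles already satisfy $\|P_{\pi_2}P_{\pi_1}\|_*\le n^{-1/2+o(1)}$ with high probability. Explicit schedules with the same rate, and cliques constrained by a physical geometry, are also outside the present argument.

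\end{document}
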